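\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathsf{Prob}}
\newcommand{\tr}{\mathsf{tr}}
\newcommand{\val}[1]{\mathsf{v}(#1)}
\newcommand{\Ainf}{\|A^\top\|_{\infty,\E}}

\title{Random projections for conic programs: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Liberti, Poirion and Vu that randomly projecting the equality constraints of a symmetric conic program nearly preserves its optimal value. The proof uses polarization, the eigenvectors of one real symmetric matrix, and the Cauchy--Schwarz inequality. It covers every random projection, improves both the error term and the probability, and treats feasibility and optimality with the same estimate.
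\end{abstract}

\section{Introduction}
\label{s:intro}
This paper is about the use of a Random Projection (RP) to reduce the number of constraints of a Symmetric Conic Program (SCP), such as a linear, second-order cone or semidefinite program. The $m$ equations $Ax=b$ of the original program $(P)$ are multiplied by a random $d\times m$ matrix $T$, which produces a relaxation $(P_T)$ with only $d$ equations. The main theorem of Liberti, Poirion and Vu \cite[Thm.~3.5]{lpv} states that, under strong duality, the optimal values satisfy
\begin{equation}
  \label{eq:lpv}
  \Prob\big[\val{P_T}\ge\val{P}-\varepsilon\|y^*\|_2(\theta\Ainf+\|b\|_2)\big]\ge 1-(2m+1)\delta .
\end{equation}
Here $y^*$ is an optimal dual multiplier, $\theta$ bounds the trace of $x$, and $\delta$ bounds the probability that $T$ changes the squared length of a given vector by a relative amount exceeding $\varepsilon$. The norm $\Ainf$ is defined in Sect.~\ref{s:pair}. We prove \eqref{eq:lpv} with $2m$ in place of $2m+1$, and with $\Ainf$ replaced by the Frobenius norm of $A$, which is never larger.

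We know of two earlier approaches in the conic setting. The proof in \cite{lpv}, which extends results on linear programs \cite{vpl}, works on the dual side. It bounds the perturbation of the smallest Jordan eigenvalue of the dual slack, relaxes the projected dual by that amount, dualizes this relaxation, and compares the values of the resulting programs. Feasibility is treated by a second eigenvalue argument. Dey and Xu \cite[\S 2.2]{dx} observe that Lagrangian duality reduces the question to bounding the linear form $y^*-T^\top Ty^*$ on the residuals $b-Ax$. They do this by means of a Gaussian decomposition, Bernstein's inequality, and a bound on Gaussian suprema in terms of the chaining functional $\gamma_2$. Their estimate \cite[Thm.~3.2]{dx} can be sharper than ours. However, it concerns Gaussian matrices only and has unspecified constants, so it does not imply \eqref{eq:lpv}.

We start from the same Lagrangian inequality as \cite{dx}, but need no theory of random processes. Our observation is that all residuals lie in one fixed ellipsoid, whose squared semi-axes sum to exactly $(\theta\|A\|_F+\|b\|_2)^2$. It is therefore enough to test $y^*-T^\top Ty^*$ along $m$ axes. The auxiliary programs and eigenvalue lemmata of \cite{lpv} are then replaced by a single chain of inequalities, Eq.~\eqref{eq:chain}. We do not revisit the solution retrieval results of \cite{lpv}. All our references to statements of \cite{lpv} are to the preprint of January 2021.

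As in \cite{lpv}, we assume nothing about $T$ beyond the following property.
\begin{defn}
  \label{d:rp}
  A random $d\times m$ matrix $T$ is a RP, with constants $c_0,\mathcal{C}>0$, if all $w\in\R^m$ and $\varepsilon\in(0,1)$ satisfy
  \[\Prob\big[\,\big|\|w\|_2^2-\|Tw\|_2^2\big|>\varepsilon\|w\|_2^2\,\big]\le c_0e^{-\mathcal{C}\varepsilon^2d}.\]
\end{defn}
Throughout, we fix $\varepsilon\in(0,1)$ and write $\delta=c_0e^{-\mathcal{C}\varepsilon^2d}$. The first consequence is standard (see e.g.~\cite{vpl}).
\begin{prop}
  \label{p:polar}
  Let $y,u\in\R^m$ be fixed and $z=y-T^\top Ty$. Then
  \[\Prob\big[\,|u^\top z|>\varepsilon\|y\|_2\|u\|_2\,\big]\le2\delta.\]
\end{prop}
\begin{proof}
  By homogeneity we may take $\|y\|_2=\|u\|_2=1$. Put $q(w)=\|w\|_2^2-\|Tw\|_2^2$ and apply Defn.~\ref{d:rp} to $y\pm u$. With probability at least $1-2\delta$,
  \[4|u^\top z|=|q(y+u)-q(y-u)|\le\varepsilon\big(\|y+u\|_2^2+\|y-u\|_2^2\big)=4\varepsilon.\qedhere\]
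\end{proof}
The second is a matrix-vector form of the approximate matrix product bound of Sarl\'os \cite{sarlos}. A union bound over singular vectors is also used in \cite[Lemma 3.3]{plt}.
\begin{cor}
  \label{c:trace}
  With $y,z$ as above, every fixed positive semidefinite (psd) $m\times m$ matrix $H$ satisfies
  \[\Prob\big[\,z^\top Hz>\varepsilon^2\|y\|_2^2\,\tr(H)\,\big]\le2m\delta.\]
\end{cor}
\begin{proof}
  Let $u_1,\dots,u_m$ be orthonormal eigenvectors of $H$, with eigenvalues $h_j\ge0$. Then $z^\top Hz=\sum_jh_j(u_j^\top z)^2$. Apply Prop.~\ref{p:polar} to each $u_j$ and take a union bound.
\end{proof}

Sect.~\ref{s:scp} describes the algebraic setting and the primal and dual programs. Sect.~\ref{s:rp} contains the residual estimate, from which we deduce the theorems on feasibility and optimality. Sect.~\ref{s:size}, which is not needed for \eqref{eq:lpv}, shows that the factor $2m$ can also be replaced by $7$.

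\section{Jordan algebras and conic programs}
\label{s:scp}

\subsection{The cone of squares}
Let $(\E,\circ)$ be a formally real Jordan algebra with unit $e$. This is a finite-dimensional commutative real algebra in which $x^2\circ(x\circ u)=x\circ(x^2\circ u)$ for all $x,u$, and in which $\sum_i x_i^2=0$ forces every $x_i=0$. Write $L(x)$ for the operator $u\mapsto x\circ u$, and set $\langle x,u\rangle=\tr(L(x\circ u))$. We use two textbook facts \cite[Ch.~II, III, VIII]{fk}, which already underlie the formulation of the primal and dual programs:
\begin{enumerate}
\item[(i)] $\langle\cdot,\cdot\rangle$ is an inner product, for which every $L(x)$ is self-adjoint;
\item[(ii)] the squares form a self-dual convex cone; in particular $\langle u^2,v^2\rangle\ge0$ for all $u,v\in\E$.
\end{enumerate}
The induced norm is $\|\cdot\|_\E$, and $x\succeq x'$ means that $x-x'$ is a square. The next lemma is the familiar bound of the Frobenius norm of a psd matrix by its trace.
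\begin{lem}
  \label{l:norm}
  If $x\succeq0$ then $\|x\|_\E\le\langle e,x\rangle$.
\end{lem}
\begin{proof}
  The operator $L(x)$ is psd, because $\langle v,x\circ v\rangle=\langle v^2,x\rangle\ge0$. So its eigenvalues are at most its trace, which is $\langle e,x\rangle\ge 0$. Writing $x=u^2$, we get $\|x\|_\E^2=\langle u,L(x)u\rangle\le\langle e,x\rangle\|u\|_\E^2=\langle e,x\rangle^2$.
\end{proof}

\subsection{The primal and dual programs}
\label{s:pair}
The data are $c,A_1,\dots,A_m\in\E$, $b\in\R^m$ and $\theta\ge0$. Define $A:\E\to\R^m$ by $Ax=(\langle A_i,x\rangle)_{i\le m}$. Its adjoint is $A^\top y=\sum_iy_iA_i$. With
\[X=\{x\in\E\mid x\succeq0,\ \langle e,x\rangle\le\theta\},\]
the two programs are
\begin{gather*}
  \min\{\langle c,x\rangle\mid Ax=b,\ x\in X\},\tag{$P$}\\
  \max\{b^\top y-\theta\nu\mid A^\top y-\nu e\preceq c,\ y\in\R^m,\ \nu\ge0\}.\tag{$D$}
\end{gather*}
If $(y,\nu)$ is feasible in $(D)$ and $x\in X$, then $\langle c-A^\top y+\nu e,x\rangle\ge0$ by (ii). Since $\nu\langle e,x\rangle\le\nu\theta$, this gives the Lagrangian inequality
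\begin{equation}
  \label{eq:lagr}
  b^\top y-\theta\nu-\langle c,x\rangle\le y^\top(b-Ax).
\end{equation}

The norm appearing in \eqref{eq:lpv} is $\Ainf=\max_{\|s\|_\infty=1}\|A^\top s\|_\E$. The Frobenius norm is given by $\|A\|_F^2=\tr(AA^\top)=\sum_i\|A_i\|_\E^2$. This sum is the average of $\|A^\top s\|_\E^2$ over $s\in\{-1,1\}^m$, so
\begin{equation}
  \label{eq:frob}
  \|A\|_F\le\Ainf .
\end{equation}
The two norms differ by a factor $\sqrt m$ when all the $A_i$ are equal.

\section{Projecting the constraints}
\label{s:rp}
For a RP $T$, the projected program is
\[\min\{\langle c,x\rangle\mid TAx=Tb,\ x\in X\}.\tag{$P_T$}\]
Every point feasible in $(P)$ is feasible in $(P_T)$, whence $\val{P_T}\le\val{P}$. For the other direction, we bound the right hand side of \eqref{eq:lagr} in terms of
\[R=\theta\|A\|_F+\|b\|_2.\]
\begin{lem}
  \label{l:main}
  Fix $y\in\R^m$. With probability at least $1-2m\delta$, all feasible points $x$ of $(P_T)$ satisfy
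  \[y^\top(b-Ax)\le\varepsilon\|y\|_2R.\]
\end{lem}
\begin{proof}
  Let $z=y-T^\top Ty$ and
  \[H=\theta\,\frac{AA^\top}{\|A\|_F}+\frac{bb^\top}{\|b\|_2},\]
  where, here and below, a term with zero denominator is omitted. The matrix $H$ is psd, does not depend on $T$, and has trace $R$. If $x$ is feasible in $(P_T)$, then $T(b-Ax)=0$, and $\|x\|_\E\le\theta$ by Lemma \ref{l:norm}. Using Cauchy--Schwarz first in $\E$ and then in $\R^2$, we obtain
  \begin{equation}
    \label{eq:chain}
    \begin{aligned}
      y^\top(b-Ax)&=z^\top(b-Ax)\le\theta\|A^\top z\|_\E+|b^\top z|\\
      &\le\sqrt R\,\bigg(\theta\,\frac{\|A^\top z\|_\E^2}{\|A\|_F}+\frac{(b^\top z)^2}{\|b\|_2}\bigg)^{1/2}=\sqrt{R\;z^\top Hz}.
    \end{aligned}
  \end{equation}
  The last quantity does not involve $x$. By Cor.~\ref{c:trace}, it is at most $\varepsilon\|y\|_2R$ with probability at least $1-2m\delta$.
\end{proof}
The weights in $H$ come from the classical minimum-trace rule for enclosing a sum of ellipsoids in a single ellipsoid (see e.g.~\cite{dwp}). They allow $A$ and $b$ to share the same $m$ test directions at no cost in the error term.

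\subsection{Preservation of infeasibility}
Following \cite{lpv}, we describe an infeasible $(P)$ by a normalized Farkas certificate $(\hat y,\hat\nu)$:
\begin{equation}
  \label{eq:farkas}
  b^\top\hat y-\theta\hat\nu=1,\qquad A^\top\hat y-\hat\nu e\preceq0,\qquad\hat\nu\ge0.
\end{equation}
\begin{thm}
  \label{t:feas}
  If \eqref{eq:farkas} holds and $\varepsilon\|\hat y\|_2(\theta\|A\|_F+\|b\|_2)<1$, then
  \[\Prob[(P_T)\mbox{ is infeasible}]\ge1-2m\delta.\]
\end{thm}
\begin{proof}
  Eq.~\eqref{eq:lagr}, applied with $c=0$, gives $\hat y^\top(b-Ax)\ge1$ for all $x\in X$. On the event of Lemma \ref{l:main}, a feasible point of $(P_T)$ would have $\hat y^\top(b-Ax)<1$.
\end{proof}

The hypothesis of \cite[Thm.~3.2]{lpv} is printed as $\varepsilon\|\hat y\|_2(\Ainf+\|b\|_2)<1$, a factor $\theta$ having been dropped in the last display of its proof. By \eqref{eq:frob}, Thm.~\ref{t:feas} implies that statement when $\theta\le1$, and implies it for all $\theta$ once the factor is restored.

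The factor cannot be omitted in general. Take $\E=\R^{2d}$ with the componentwise product, $c=0$ and $m=d+1$, and let $f_0,\dots,f_d$ be the standard basis of $\R^m$. Let $A$ have the columns $\pm f_i/\sqrt{2d}$ for $1\le i\le d$, and let $b=\hat y=f_0$ and $\hat\nu=0$. Then $\Ainf=1$, so \eqref{eq:farkas} and the printed hypothesis hold for $\varepsilon=1/3$ and every $\theta$. If $T$ has independent $N(0,1/d)$ entries, then $Tf_1,\dots,Tf_d$ almost surely span $\R^d$, in which case $TAx=Tb$ has a solution $x\ge0$. Thus $\Prob[(P_T)\mbox{ is infeasible}]\to0$ as $\theta\to\infty$. The printed lower bound $1-2(m+1)\delta$, on the other hand, is independent of $\theta$ and positive for large $d$.

\subsection{Preservation of the optimal value}
We now reach the main theorem, which contains \eqref{eq:lpv} in view of \eqref{eq:frob}.
\begin{thm}
  \label{t:opt}
  Let $(y^*,\nu^*)$ be optimal in $(D)$, and suppose that $\val{D}=\val{P}$. Then
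  \[\Prob\big[\val{P}\ge\val{P_T}\ge\val{P}-\varepsilon\|y^*\|_2(\theta\|A\|_F+\|b\|_2)\big]\ge1-2m\delta.\]
\end{thm}
\begin{proof}
  The upper bound on $\val{P_T}$ holds for every $T$. By \eqref{eq:lagr} and Lemma \ref{l:main}, with probability at least $1-2m\delta$, all feasible points $x$ of $(P_T)$ satisfy
  \[\val{P}-\langle c,x\rangle=b^\top y^*-\theta\nu^*-\langle c,x\rangle\le(y^*)^\top(b-Ax)\le\varepsilon\|y^*\|_2R.\qedhere\]
\end{proof}
We note that \cite{lpv} applies the scalar product estimate to the $m$ coordinate vectors and to $b$. Its union bound therefore yields $2m+2$ rather than the stated $2m+1$. Thm.~\ref{t:opt} shows that the stated constant is nevertheless valid.

\section{Size of the projected program}
\label{s:size}
The factor $m$ in \eqref{eq:lpv} leads to the choice $d=O(\varepsilon^{-2}\log m)$ in \cite{lpv}. In our proof it enters only through Cor.~\ref{c:trace}, and it disappears if one random test vector replaces the $m$ eigenvectors. Probability bounds free of $m$ are known for Gaussian projections \cite{dx} and, for matrix products, under a moment assumption on $T$ \cite{kn}. The argument below needs only Defn.~\ref{d:rp}, at the single value $\varepsilon$. Testing a norm with a random vector is an old device (see e.g.~\cite{dixon}).
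\begin{prop}
  \label{p:seven}
  Cor.~\ref{c:trace} remains true with $7\delta$ in place of $2m\delta$.
\end{prop}
\begin{proof}
  Put $\tau=\varepsilon^2\|y\|_2^2$. Let $g$ be a standard normal vector in $\R^m$ independent of $T$, let $u=H^{1/2}g$, and let $B$ be the event $(u^\top z)^2>\tau\|u\|_2^2$. Conditioning on $g$ and using Prop.~\ref{p:polar}, we have $\Prob[B]\le2\delta$.

  Now fix a realization of $T$ with $z^\top Hz>\tau\,\tr(H)$. The event $B$ reads $g^\top Gg>0$, where $G=H^{1/2}zz^\top H^{1/2}-\tau H$. This matrix has positive trace and is negative semidefinite on the hyperplane orthogonal to $H^{1/2}z$. Up to a positive factor, its eigenvalues are therefore $1,-\mu_2,\dots,-\mu_m$, with $\mu_j\ge0$ and $\sum_j\mu_j<1$. The function $\varphi(s)=\Prob[g_1^2>s]$ is decreasing and convex on $[0,\infty)$, since it is continuous and $\varphi'(s)=-e^{-s/2}/\sqrt{2\pi s}$ for $s>0$. By rotational invariance and Jensen's inequality,
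  \[\Prob[B\mid T]=\mathsf{E}_g\,\varphi\Big(\sum_{j\ge2}\mu_jg_j^2\Big)\ge\varphi\Big(\sum_{j\ge2}\mu_j\Big)\ge\varphi(1)>0.3.\]
  Such realizations of $T$ thus have total probability at most $2\delta/0.3<7\delta$.
\end{proof}
\begin{cor}
  Let $\eta\in(0,1)$ and $d\ge\log(7c_0/\eta)/(\mathcal{C}\varepsilon^2)$. Under the respective hypotheses, the events in Thm.~\ref{t:feas} and Thm.~\ref{t:opt} have probability at least $1-\eta$, for every $m$.
\end{cor}
\begin{proof}
  Use Prop.~\ref{p:seven} instead of Cor.~\ref{c:trace} in Lemma \ref{l:main}, and note that $7\delta\le\eta$.
\end{proof}

\end{document}
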